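# Reaching the entanglement-assisted capacity of the thermal-noise bosonic channel without joint detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-shared entanglement can multiply the capacity of a noisy bosonic channel by an unbounded factor. Receivers designed to obtain this gain act jointly on many received modes, and symbol-by-symbol detection is usually associated with a gain of at most two. We prove that joint detection is unnecessary if the sender may encode collectively. Our receiver sends each received mode through a fixed tree of $n-1$ balanced beamsplitters, feeds the unused ports with halves of two-mode squeezed vacua, and counts photons. All further processing is classical. With ideal components, its capacity tends to the full entanglement-assisted capacity as $n\to\infty$, for every single-mode phase-insensitive Gaussian channel and every input power. For a fixed power and a fixed channel with noise above the quantum limit, the gap is $O(n^{-1/2}\ln^4 n)$. The scheme consumes $n-1$ entangled pairs per mode, and its block encoder is shown to exist but is not given as a circuit. On entanglement-breaking channels at low power, no symbol-by-symbol receiver can do without such an encoder.

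---

*Introduction*—Entanglement shared in advance carries no message, but it can greatly increase the rate at which a noisy link carries one. A basic question is what the receiver must do to collect this gain.

A phase-insensitive Gaussian channel $\mathcal N$ maps a coherent state $|\alpha\rangle$ to a thermal state of mean photon number $N_0$ displaced by $\sqrt\eta\,\alpha$. Here $\eta>0$ and $N_0\ge\max(0,\eta-1)$. The lossy channel with background $N_B$ has $\eta\le1$ and $N_0=(1-\eta)N_B$. Amplifiers and additive noise are also included.

Let Alice transmit $N_S$ photons per mode on average. Put $N_S'=\eta N_S+N_0$ and $g(x)=(1+x)\ln(1+x)-x\ln x$. All rates are in nats. The Holevo capacity is $C=g(N_S')-g(N_0)$ [2], and the entanglement-assisted capacity is [3]

$$C_E=g(N_S)+g(N_S')-g(A_+)-g(A_-),\tag{1}$$

where

$$A_\pm=\tfrac12\big[\Lambda-1\pm(N_S'-N_S)\big],\qquad \Lambda=\sqrt{(N_S+N_S'+1)^2-4\eta N_S(N_S+1)}.$$

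For $N_0>0$, the ratio $C_E/C$ grows like $\ln(1/N_S)$ as $N_S\to0$.

Guha, Zhuang and Bash [1] obtained this scaling with a joint-detection receiver built from sum-frequency generation and a Hadamard interferometer. It reaches about half of $C_E$ in the limit $N_S\ll1\ll N_B$. They asked for a structured optical receiver that reaches all of $C_E$, and expected it to require more elaborate joint detection.

Later designs also use joint detection. Cox *et al.* [5] added programmable squeezers and a nondestructive multimode vacuum-or-not measurement, aiming at $C_E$ in the same regime, where phase modulation is asymptotically optimal [4]. Shi, Zhang and Zhuang [6] converted the problem into joint detection of noisy coherent states. Their explicit linear-optical receiver loses a constant factor. The symbol-by-symbol receivers studied in [1,4,5] stop at about $2C$.

In this paper we answer the question of [1] at all parameter values, using a passive symbol-by-symbol receiver. The collective operation is moved to Alice. Without assistance this cannot be done: King and Ruskai [7] showed that entangled codewords do not increase the capacity of product measurements. With assistance, we find that they can increase it by an unbounded factor, all the way to $C_E$.

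*Receiver design*—Let $n$ be a power of two. For each channel use, Alice and Bob share $n-1$ two-mode squeezed vacua (TMSV) of mean photon number $N_S'$. Bob's halves, the idlers, are together called $Q$. Their state is $\tau^{\otimes(n-1)}$, where $\tau$ is thermal with mean $N_S'$. The idlers are thus as bright as the received mode.

Bob sends the received mode $B$ into the root of a binary tree of $n-1$ balanced beamsplitters. Each beamsplitter has one free input, which receives one idler. The outputs $D_1,\dots,D_n$ have annihilation operators $c_j$. With a suitable choice of their phases,

$$a_B=\frac1{\sqrt n}\sum_{j=1}^n c_j .\tag{2}$$

Bob records the photon counts $Y=(k_1,\dots,k_n)$. He repeats the same measurement with fresh idlers for every channel use, and decodes from the classical record.

Alice may apply any message-dependent operation to all her TMSV halves for a block. Let $R_E^{(n)}$ be the supremum of the rates achievable in this way with vanishing maximal error, when every codeword has mean photon number at most $N_S$ per mode.

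**Theorem 1.** *For all $\eta>0$, $N_0\ge\max(0,\eta-1)$ and $N_S>0$,*

$$\lim_{n\to\infty}R_E^{(n)}=C_E .$$

*If $N_0>\max(0,\eta-1)$, then*

$$0\le C_E-R_E^{(n)}=O\!\left(\frac{\ln^4 n}{\sqrt n}\right),\tag{3}$$

*with a constant that depends on $\eta,N_0,N_S$.*

When (3) applies, $O(\epsilon^{-2}\ln^8(1/\epsilon))$ beamsplitters suffice to come within $\epsilon$ of $C_E$. For the noiseless channel, the theorem gives the complete dense-coding rate $2g(N_S)$. Number resolution is not essential.

**Corollary.** *Every rate below $C_E$ is achievable with a finite tree of balanced beamsplitters and on-off detectors, with idlers or vacuum in the free ports. This remains true when the detector efficiency is close enough to one, depending on the rate and the parameters.*

The proofs are in the Supplementary Information. They rest on three observations.

First, Alice can use letters $\rho_z^{AQ}$ whose idler state depends on the letter $z$, where $A$ is the channel input. She cannot change Bob's average state. She can, however, prepare a mixture over a large enough bin of codewords. This gives the rate

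$$I(Z;Y)-I(Z;Q).\tag{4}$$

This is Gel'fand–Pinsker binning [8]. The subtracted term is the cost of remote state preparation, used in a similar way in [9].

Second, suppose that the received letters are diagonal in the detectors' number basis and average to $\tau^{\otimes n}$. Then counting loses no information, and $B$ is independent of $Q$ on average. So (4) equals $I(Z;B|Q)=I(B;QZ)$. On the other hand, $C_E=I(B;R)$ for a TMSV $\phi_{AR}$ of mean photon number $N_S$ whose half $A$ is sent through $\mathcal N$. We therefore need number-diagonal states in which $Q$ contains a copy of $R$.

Third, such states exist as $n\to\infty$. Give the count at detector $j$ a distribution that rises geometrically up to a peak $x_j$ and falls geometrically beyond it. The list of peaks is the letter. By the quantum central limit theorem [11], the transitions above the peaks combine into a thermal oscillator $b_+$. The transitions below the peaks are population inverted. As in Glauber's inverted oscillator [13], they combine into the *creation* operator of a second thermal oscillator $b_-$. Equation (2) becomes

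$$a_B\approx\mu b_++\nu b_-^\dagger ,$$

which is the normal-mode form of $\mathcal N(\phi_{AR})$. The photon statistics thus supply the two-mode squeezing that the passive receiver lacks.

The technical difficulty is that both terms of (4) grow linearly in $n$, while their difference is needed to accuracy $o(1)$. The central limit theorem alone does not give this. We obtain it from an exact conservation law of Alice's operation.

Large interferometers with ancillary photons are known to improve linear-optical teleportation and Bell measurements [10]. Here Bob prepares no ancillas and applies no feed-forward.

*The role of the encoder*—Theorem 1 is consistent with the earlier factor-of-two results, because those analyses modulate each pair separately. For completeness, we check that this restriction always removes the logarithm.

**Proposition 2.** *Let $t=\eta/N_0\le1$, so that $\mathcal N$ is entanglement breaking. Suppose that every codeword is a product over channel uses of arbitrary signal-idler states, with idler marginals independent of the message. Suppose also that Bob measures each received mode with its own idlers, by any POVM. Then every achievable rate is at most*

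$$\big[t+6(1-\sqrt{1-t})\big]N_S .\tag{5}$$

For $N_S\ll1\ll N_0$ and $\eta\le1$, this is about $4C$. At fixed $t$, the ratio of $C_E$ to (5) diverges as $N_S\to0$. A collective quantum operation is therefore needed at one end, and Theorem 1 shows that Alice's end suffices.

*Practical considerations and discussion*—Bob's optics do not depend on the channel, the code or the block length, and contain no nonlinear or active element. Only the idler brightness must be matched to the link.

The costs lie elsewhere. Each channel use consumes $(n-1)g(N_S')$ nats of entanglement. As in [1], the idlers are assumed to be stored without loss, and here they must also be mode matched to the signal. The constant in (3) is not optimized, and we do not claim that it is uniform as $N_S\to0$. The code is random, and Alice's block operation comes from Uhlmann's theorem.

The main question left open is whether a structured transmitter can drive this receiver. It would also be useful to know the true order of the gap in (3), and which non-Gaussian channels allow joint detection to be removed.

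---

# Supplementary Information

The symbol $S$ denotes Shannon or von Neumann entropy. Implied constants depend only on $\eta,N_0,N_S$.

## Appendix A: Coding for a fixed receiver

**Lemma 1.** *Let $\{p_z,\rho_z^{AQ}\}$ be a countable ensemble with average idler state $\theta=\tau^{\otimes(n-1)}$. Suppose that $A$ is supported on at most $L$ photons and has mean photon number $\bar N$. Let $Y$ be the outcome of a fixed measurement on $\mathcal N(\rho_z^{AQ})$, with $S(Y)<\infty$. For every $\delta>0$, the rate $I(Z;Y)-I(Z;Q)-\delta$, if positive, is achievable with this measurement, one purification of $\theta$ per use, and mean photon number at most $\bar N+\delta$ per mode in every codeword.*

*Proof.* Take block length $m$ and $J=\lceil e^{m(I(Z;Q)+\delta/2)}\rceil$. For each message $w$ and each $j\le J$, draw $z^m(w,j)$ independently from $p^{\otimes m}$. Put

$$\rho_w=\frac1J\sum_j\rho_{z^m(w,j)}^{A^mQ^m}.$$

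For each $w$, the following three statements hold with probability tending to one.

(i) On input $\rho_w$, Bob recovers $w$ from $Y^m$ with error $o(1)$. This is Shannon's random coding theorem, since the pairs $(w,j)$ have rate below $I(Z;Y)$.

(ii) The mean photon number of $\rho_w$ is at most $\bar N+\delta/2$ per mode, by the law of large numbers.

(iii) $\|\rho_w^{Q^m}-\theta^{\otimes m}\|_1=o(1)$. This is the quantum covering lemma [14], and only $S(\theta)<\infty$ is needed. Indeed, compress each $\rho_{z^m}^{Q^m}$ by its conditionally typical projector and then by the typical projector of $\theta^{\otimes m}$, both of width $\delta/8$. The expected change in trace norm is $o(1)$. The compressed operators are independent and act on a common space of dimension at most $e^{m(S(Q)+\delta/8)}$. Their squared Hilbert–Schmidt norms are at most $e^{-m(S(Q|Z)-\delta/8)}$. By Cauchy–Schwarz, their average differs from its expectation by at most $e^{-m\delta/8}$ in expected trace norm.

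Fix a codebook in which half the messages satisfy (i)–(iii), and keep those messages. By (iii) and Uhlmann's theorem, a channel on Alice's halves produces a state within $o(1)$ of $\rho_w$. Its output space can be taken to have at most $L$ photons per mode. The error probability and the photon number per mode therefore change by $o(1)$. ∎

## Appendix B: Proof that the receiver attains $C_E$

Until Section B.7, assume $N_0>\max(0,\eta-1)$.

### 1. The Gaussian target state

The definitions give $A_++A_-+1=\Lambda$ and

$$A_+(A_-+1)=(N_S+1)N_0,\qquad A_-(A_++1)=N_S(N_0+1-\eta).$$

Hence $A_\pm>0$. Define

$$q_\pm=e^{-\beta_\pm}=\frac{A_\pm}{A_\pm+1},\qquad \mu^2=\nu^2+1=\frac12\left(\frac{N_S+N_S'+1}{\Lambda}+1\right),$$

with $\mu,\nu>0$. Substitution gives

$$\begin{aligned}
\mu^2A_++\nu^2(A_-+1)&=N_S',\\
\mu^2A_-+\nu^2(A_++1)&=N_S,\\
\mu\nu\Lambda&=\sqrt{\eta N_S(N_S+1)}.
\end{aligned}\tag{B1}$$

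Let $(b_+,e_+)$ and $(b_-,e_-)$ be TMSV pairs with mean photon numbers $A_+$ and $A_-$. Define modes $B$ and $R$ by

$$a_B=\mu b_++\nu b_-^\dagger,\qquad a_R=\mu b_-+\nu b_+^\dagger .\tag{B2}$$

Write $E$ for the two modes $e_\pm$, and $\Gamma_{BRE}$ for this pure Gaussian state. By (B1), $\Gamma_{BR}=\mathcal N(\phi_{AR})$.

Both $\Gamma$ and $\phi$ are Gaussian purifications of the same state of $R$. Hence $\Gamma=V\phi$, where the isometry $V:A\to BE$ adjoins two vacua and applies a Gaussian unitary [15]. Since $\phi$ has full Schmidt rank,

$$\mathcal N(\cdot)=\operatorname{Tr}_E\,V(\cdot)V^\dagger .\tag{B3}$$

Set

$$L=\left\lceil\frac{\ln n}{\ln(1+1/N_S)}\right\rceil,\qquad \Pi=\sum_{l=0}^LV|l\rangle\langle l|V^\dagger .$$

Then $\|(1-\Pi)\Gamma\|^2\le1/n$. A Gaussian unitary transforms mode operators linearly. So every fixed monomial $T_j$ of degree $j$ in the mode operators of $BE$ satisfies

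$$\|T_j\Pi\|=O(L^{j/2}).\tag{B4}$$

### 2. Thermal light as a mixture of peaked distributions

Let $q=N_S'/(N_S'+1)$. By (B1), $N_S'>A_+$, so $q>q_+$. For integers $x,k\ge0$, define

$$P(x,k)=w_x\times\begin{cases}q_+^{\,k-x},&k\ge x,\\ q_-^{\,x-k},&k\le x.\end{cases}\tag{B5}$$

Here $w_0=wq/(q-q_+)$, $w_x=wq^x$ for $x\ge1$, and $w$ normalizes $P$. Summing separately over $x\le k$ and $x>k$ gives

$$\sum_xP(x,k)=wq^k\left(\frac q{q-q_+}+\frac{qq_-}{1-qq_-}\right).$$

The marginal of $k$ is therefore exactly the photon distribution of $\tau$.

A *site* consists of a label register, a detector mode with annihilation operator $c$, and a mirror mode with annihilation operator $c'$. Its state is

$$\psi=\sum_{x,k}\sqrt{P(x,k)}\,|x,k,k\rangle .$$

With $\hat k=c^\dagger c$, define

$$h=-\ln P(\hat x,\hat k),\qquad f_+=\mu^{-1}c\,\mathbf 1[\hat k>\hat x],\qquad f_-^\dagger=\nu^{-1}c\,\mathbf 1[\hat k\le\hat x].$$

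Define $\hat k'$, $h'$ and $f'_\pm$ in the same way on the mirror mode. From (B5),

$$c=\mu f_++\nu f_-^\dagger,\qquad [h',f'_\pm]=-\beta_\pm f'_\pm,\qquad (h-h')\psi=0,\tag{B6}$$

$$f_\pm\psi=\sqrt{q_\pm}\,f_\pm'^\dagger\psi,\qquad f'_\pm\psi=\sqrt{q_\pm}\,f_\pm^\dagger\psi .\tag{B7}$$

The four vectors $f_\pm^\dagger\psi$ and $f_\pm'^\dagger\psi$ are orthogonal to each other and to $\psi$. This is because their supports are distinguished by the sign of $k-k'$ and by whether $\max(k,k')>x$.

Put $s_\pm=\|f_\pm\psi\|^2=\|f'_\pm\psi\|^2$. Computing $\|c\psi\|^2$ and $\|c^\dagger\psi\|^2$ gives

$$\mu^2s_++\nu^2s_-/q_-=N_S',\qquad \mu^2s_+/q_++\nu^2s_-=N_S'+1 .$$

This linear system is nonsingular, since $q_+q_-<1$. By (B1), its solution is $s_\pm=A_\pm$. Hence there are four orthonormal vectors $u_\pm,u'_\pm$, all orthogonal to $\psi$, with

$$\begin{aligned}
f_\pm^\dagger\psi&=\sqrt{A_\pm+1}\,u_\pm, & f_\pm\psi&=\sqrt{A_\pm}\,u'_\pm,\\
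f_\pm'^\dagger\psi&=\sqrt{A_\pm+1}\,u'_\pm, & f'_\pm\psi&=\sqrt{A_\pm}\,u_\pm .
\end{aligned}\tag{B8}$$

### 3. Extracting the Gaussian state

Take $n$ sites in the state $\psi^{\otimes n}$. Write $X$ for the labels and $M$ for the mirror modes. Identify the detector modes with $BQ$ through the beamsplitter tree. Their state $\tau^{\otimes n}$ is a function of total photon number, so it equals $\tau_B\otimes\theta_Q$.

Every operation below is diagonal in the labels. *In every reduced state containing $X$, we take $X$ to have been measured.*

For a site operator $O$ and an additional mode $e$, define

$$F(O)=\frac1{\sqrt n}\sum_jO_j,\qquad G_n=e^\dagger F(O)-F(O)^\dagger e,\qquad U[O,e]=\exp(\tfrac\pi2G_n).$$

We use only linear combinations $O$ of $f_\pm,f'_\pm$ and their adjoints. For these, $G_n$ changes the total photon number by at most two and grows at most linearly with it. Finitely supported vectors are thus analytic vectors for $G_n$. By Nelson's theorem [16], $iG_n$ is essentially self-adjoint, and $U[O,e]$ is a well-defined unitary.

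Put

$$U_0=U[f'_+,e_+]\,U[f'_-,e_-],\qquad \Xi=U_0\big(\psi^{\otimes n}\otimes|0,0\rangle_E\big).$$

The unitary $U_0$ acts only on $XME$, so $\Xi_Q=\theta$.

**Lemma 2.** *There is a channel $\mathcal D:XQ\to R$ such that*

$$\langle\Gamma|\,\mathcal D(\Xi_{XBQE})\,|\Gamma\rangle\ge1-O(1/n).$$

*Proof.* Adjoin vacuum modes $\tilde B$ and $R$. After $U_0$, apply $U[c,a_{\tilde B}]$ and then $U[\mu f_-+\nu f_+^\dagger,a_R]$. Since $F(c)=a_B$, the first of these moves the state of $B$ exactly into $\tilde B$ and leaves vacuum behind. The second acts on $X$, $Q$, $R$ and that vacuum. Keeping only $R$ defines $\mathcal D$, and $\tilde B$ stands for $B$ in the statement. It suffices to show that the vector after all four gates is within $O(n^{-1/2})$ of $\Gamma_{\tilde BRE}$ tensored with a unit vector.

All four gates preserve the permutation-symmetric subspace of the sites. Following [12], identify this subspace with the part $\mathsf N\le n$ of the bosonic Fock space over $\psi^\perp$, by deleting the factors equal to $\psi$. Here $\mathsf N$ counts the remaining factors, and $\psi^{\otimes n}$ becomes the Fock vacuum. Let $\mathsf a(\cdot)$ be the Fock annihilation operators, and let $P_\perp$ project onto $\psi^\perp$.

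Call $\chi$ a *test vector* if it involves only the four Fock modes $u_\pm,u'_\pm$ and the four additional modes, and if all moments of their total number $\mathsf N_{\rm tot}$ are finite. The vectors $\psi,u_\pm,u'_\pm$ have finite photon-number moments of all orders. So the part $\mathsf N\le n$ of a test vector lies in the domain of $G_n$. Since $\langle\psi|O|\psi\rangle=0$, on this part

$$F(O)=\mathsf a^\dagger(O\psi)\sqrt{1-\mathsf N/n}+\sqrt{1-\mathsf N/n}\;\mathsf a(O^\dagger\psi)+\frac1{\sqrt n}\sum_{u}\mathsf a^\dagger(P_\perp Ou)\,\mathsf a(u),\tag{B9}$$

where $u$ runs over $u_\pm,u'_\pm$.

Extend $G_n$ by zero on $\mathsf N>n$. Let $G$ be the generator obtained by replacing $F(O)$ with

$$b(O)=\mathsf a^\dagger(O\psi)+\mathsf a(O^\dagger\psi).$$

Use $1-\sqrt{1-\mathsf N/n}\le\sqrt{\mathsf N/n}$ on $\mathsf N\le n$, and $1\le\sqrt{\mathsf N/n}$ on $\mathsf N>n$. Then (B9) gives

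$$\|(G_n-G)\chi\|=O(n^{-1/2})\,\|(1+\mathsf N_{\rm tot})^{3/2}\chi\| .$$

By (B8), $G$ is a quadratic generator on these eight modes, independent of $n$. Its flow preserves test vectors, with moments bounded on bounded time intervals. For each fixed test vector, Duhamel's formula gives

$$\|(e^{\pi G_n/2}-e^{\pi G/2})\chi\|\le\int_0^{\pi/2}\|(G_n-G)e^{sG}\chi\|\,ds=O(n^{-1/2}).$$

By telescoping, we may replace all four gates by their limits at a total cost of $O(n^{-1/2})$.

By (B8),

$$b(f_\pm)=\sqrt{A_\pm+1}\,\mathsf a(u_\pm)+\sqrt{A_\pm}\,\mathsf a^\dagger(u'_\pm),$$

and the same holds with primed and unprimed symbols exchanged. In the Fock vacuum, $(b(f_\pm),b(f'_\pm))$ are therefore TMSV pairs with means $A_\pm$. By (B2) and (B6), the operators

$$b(f'_+),\quad b(f'_-),\quad b(c),\quad b(\mu f_-+\nu f_+^\dagger)$$

are four independent canonical modes in the pure state $\Gamma$. The limiting gates swap them into $e_+$, $e_-$, $\tilde B$ and $R$, respectively. ∎

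### 4. Alice's letters

The ensemble is defined by the following experiment on $\Xi$. Measure $\{\Pi,1-\Pi\}$ on $BE$.

- On outcome $\Pi$, apply $V^\dagger$ to obtain the input $A$, and let $Z$ be the measured value of $X$.
- On the other outcome, let $A$ be vacuum and set $Z=\bot$.

The input has at most $L$ photons. Nothing acts on $Q$, so the average idler state is exactly $\theta$. Lemma 1 therefore applies.

Put $p=\|\Pi\Xi\|^2$ and $\Phi=\Pi\Xi/\sqrt p$. Lemma 2 gives $\sqrt{1-p}\le\|(1-\Pi)\Gamma\|+O(n^{-1/2})$. Hence

$$1-p=O(1/n),\qquad \|\Phi-\Xi\|=O(n^{-1/2}).\tag{B10}$$

By (B3), the state of the letter and Bob's systems *after the channel*, given $Z\ne\bot$, is exactly $\Phi_{XBQ}$.

By Lemma 2 and (B10), $\mathcal D(\Phi_{XBQE})$ is within $O(n^{-1/2})$, in trace norm, of the normalized state $\Pi\Gamma$. Both states are supported on the range of $\Pi$, which we identify with $A$ through $V$. On this range, photon-number operators have norm $O(L)$ by (B4). The truncation changes their means in $\Gamma$ by $O(L/n)$. With $\varepsilon_n=L/\sqrt n$, we obtain in the state $\Phi$

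$$\langle a_A^\dagger a_A\rangle=N_S+O(\varepsilon_n),\quad \langle a_B^\dagger a_B\rangle=N_S'+O(\varepsilon_n),\quad \langle e_\pm^\dagger e_\pm\rangle=A_\pm+O(\varepsilon_n).\tag{B11}$$

The Alicki–Fannes–Winter inequality [17] states that $S(A|R)$ differs by at most $2\epsilon\ln\dim A+g(\epsilon)$ between states at trace distance $\epsilon$. Here $\dim A=L+1$, and the truncated TMSV has $S(A|R)=-g(N_S)+O(L/n)$. Data processing under $\mathcal D$ now gives

$$S(A|XQ)_\Phi\le-g(N_S)+O(\varepsilon_n).\tag{B12}$$

### 5. The conservation law

Define the commuting diagonal operators

$$H=\sum_jh_j,\qquad H'=\sum_jh'_j,\qquad H_E=\beta_+e_+^\dagger e_++\beta_-e_-^\dagger e_-,$$

and put $K=H-H'-H_E$.

By (B6), the generators of $U_0$ commute with $H'+H_E$. At fixed labels, the eigenspaces of this operator on $ME$ are finite dimensional, so $U_0$ commutes with it too. It also commutes with $H$. Thus $U_0$ commutes with $K$, and

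$$K\Xi=0 .\tag{B13}$$

The next lemma shows that the projection $\Pi$ almost preserves this balance.

**Lemma 3.** $|\langle K\rangle_\Phi|=O(L^4/\sqrt n)$.

*Proof.* We show that $\|K\Pi\Xi\|=O(L^4)$. This suffices by (B10), because (B13) gives $\langle K\rangle_\Phi=\langle\Phi-\Xi|K\Phi\rangle$.

Let $W(\alpha)$ be the displacement operator on $B$. By (2), it displaces every detector mode by $\zeta=\alpha/\sqrt n$. So $W(\alpha)\psi^{\otimes n}$ is still a product over sites. In each displaced site,

$$\langle(\hat k-\hat k')^2\rangle=\|(\zeta c^\dagger+\bar\zeta c+|\zeta|^2)\psi\|^2=(2N_S'+1)|\zeta|^2+|\zeta|^4\le\frac{v}{n},$$

where $v=(2N_S'+1)|\alpha|^2+|\alpha|^4$.

Let $\beta=\max(\beta_+,\beta_-)$. By (B5), $|h-h'|\le\beta|\hat k-\hat k'|$. Also $|\hat k-\hat k'|\le(\hat k-\hat k')^2$, because photon numbers are integers. Each site therefore has

$$\langle(h-h')^2\rangle\le\beta^2v/n,\qquad |\langle h-h'\rangle|\le\beta v/n .$$

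The sites are independent, and $U_0$ commutes with both $K$ and $W(\alpha)$. Hence

$$\|KW(\alpha)\Xi\|^2=\|(H-H')W(\alpha)\psi^{\otimes n}\|^2\le\beta^2(v+v^2).\tag{B14}$$

This bound does not depend on $n$.

Now expand $\Pi$ in displacements:

$$\Pi=\int\frac{d^2\alpha}{\pi}\,W(\alpha)\otimes T(\alpha),\qquad T(\alpha)=\operatorname{Tr}_B[W(\alpha)^\dagger\Pi].$$

The identity $[W(\alpha)^\dagger,a_B]=\alpha W(\alpha)^\dagger$ gives

$$\alpha^jT(\alpha)=\operatorname{Tr}_B[W(\alpha)^\dagger\Pi_j],$$

where $\Pi_0=\Pi$ and $\Pi_{j+1}=[a_B,\Pi_j]$. Since $\Pi$ has rank $L+1$, (B4) gives

$$\|\Pi_j\|_1=O(L^{1+j/2}),\qquad \|[H_E,\Pi_j]\|_1=O(L^{2+j/2}).$$

Take $j=0$ and $j=8$, and write $r(\alpha)=\min\{1,L^4/|\alpha|^8\}$. Then

$$\|T(\alpha)\|=O(L)\,r(\alpha),\qquad \|[H_E,T(\alpha)]\|=O(L^2)\,r(\alpha).$$

The operator $T(\alpha)$ acts only on $E$, so $KT(\alpha)=T(\alpha)K-[H_E,T(\alpha)]$. The operator $K$ is closed and the resulting integrals converge absolutely, so $K$ may be taken inside the integral. By (B14),

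$$\|K\Pi\Xi\|\le O(1)\int r(\alpha)\big[L(1+|\alpha|^4)+L^2\big]\,d^2\alpha=O(L^4).\qquad∎$$

### 6. The achievable rate

Apply the chain rule to the indicator of $Z=\bot$. With $h_2$ the binary entropy,

$$I(Z;Y)-I(Z;Q)\ge p\,\big[I(X;Y)-I(X;Q)\big]_\Phi-h_2(p).\tag{B15}$$

In the rest of this section, all quantities refer to $\Phi$. They are finite, because the labels have finite entropy and the modes have finite energy.

The bracket in (B15) equals $S(XQ)-S(Q)-S(X|Y)$. Bound $S(X|Y)$ by the cross entropy with the conditional distribution $\prod_jP(x_j|k_j)$:

$$S(X|Y)\le\langle H\rangle+\operatorname{Tr}\big[\Phi_{BQ}\ln(\tau_B\otimes\theta_Q)\big].$$

We have $-\operatorname{Tr}\Phi_Q\ln\theta\ge S(Q)$. By (B11), $-\operatorname{Tr}\Phi_B\ln\tau=g(N_S')+O(\varepsilon_n)$. Therefore

$$I(X;Y)-I(X;Q)\ge g(N_S')+S(XQ)-\langle H\rangle-O(\varepsilon_n).$$

Given $X$, the state of $AQM$ is pure, so $S(XQ)=S(XM)-S(A|XQ)$. Using (B12) and $H=K+H'+H_E$, we get

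$$I(X;Y)-I(X;Q)\ge g(N_S')+g(N_S)-\big[\langle H'\rangle-S(XM)\big]-\langle H_E\rangle-\langle K\rangle-O(\varepsilon_n).\tag{B16}$$

The two terms of order $n$ are now together in the bracket. To bound it, we use the conservation law again:

$$\Xi_{XME}=U_0\big(e^{-H'}\otimes|0,0\rangle\langle0,0|\big)U_0^\dagger\le U_0\,e^{-H'-H_E}\,U_0^\dagger=e^{-H'-H_E}.$$

Trace out $E$. Since $\Pi$ acts only on $BE$,

$$p\,\Phi_{XM}\le\Xi_{XM}\le(A_++1)(A_-+1)\,e^{-H'} .$$

Operator monotonicity of the logarithm gives

$$\langle H'\rangle-S(XM)\le\ln(A_++1)+\ln(A_-+1)-\ln p .\tag{B17}$$

By (B11), $\langle H_E\rangle=\beta_+A_++\beta_-A_-+O(\varepsilon_n)$. Also $g(A_\pm)=\beta_\pm A_\pm+\ln(A_\pm+1)$. Insert these relations, (B17) and Lemma 3 into (B16). Then (B15) and (B10) yield

$$I(Z;Y)-I(Z;Q)\ge g(N_S')+g(N_S)-g(A_+)-g(A_-)-O(L^4/\sqrt n).\tag{B18}$$

By (B11), the ensemble has mean photon number at most $N_S+O(\varepsilon_n)$. Apply Lemma 1, and pad each codeword with a fraction $O(\varepsilon_n)$ of vacuum modes to meet the constraint $N_S$. Since $L=O(\ln n)$, this proves the lower bound on $R_E^{(n)}$ in (3). The bound $R_E^{(n)}\le C_E$ is the converse part of the entanglement-assisted capacity theorem [3].

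### 7. Quantum-limited channels and on-off detectors

Suppose $N_0=\max(0,\eta-1)$. Alice can add Gaussian displacement noise of $\epsilon<N_S$ photons to each input. This gives an effective channel with parameters $(\eta,N_0+\eta\epsilon)$ and photon budget $N_S-\epsilon$. The value of $N_S'$ is unchanged, and so are the receiver and the shared state. The case already proved applies to the effective channel. Let $n\to\infty$ and then $\epsilon\to0$. Continuity of (1) completes the proof of Theorem 1. ∎

For the Corollary, fix $n$ and an ensemble whose rate, after padding, exceeds the desired rate. Replace each counter by a further balanced tree with vacuum in its free ports, followed by on-off detectors. Record the number of clicks in each such tree.

As these trees grow and the efficiency tends to one, the joint distribution of the letter and the click numbers converges in total variation to that of $(Z,Y)$. Mutual information is lower semicontinuous, and $I(Z;Q)$ is unchanged. Lemma 1 gives the claim. ∎

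## Appendix C: Encoding each mode separately

We prove Proposition 2. Write $a=a_A$ and $\hat n=a^\dagger a$. Let $\gamma$ be a circular complex Gaussian variable with $\mathbb E|\gamma|^2=t$, and put

$$G_\gamma=(1-t)^{\hat n/2}e^{\gamma a}.$$

For a coherent state,

$$\langle\alpha|G_\gamma^\dagger G_\gamma|\alpha\rangle=\exp\big(|\gamma|^2/t-t|\alpha-\bar\gamma/t|^2\big).$$

Thus $G_\gamma^\dagger G_\gamma$ is a POVM density relative to the distribution of $\gamma$. It equals $e^{|\gamma|^2/t}$ times a displaced copy of $(1-t)^{\hat n}$, so its norm is at most $e^{|\gamma|^2/t}$. On input $|\alpha\rangle$, the outcome $\bar\gamma$ has mean $t\alpha$ and variance $t$. Measuring this POVM and preparing $|\sqrt\eta\,\bar\gamma/t\rangle$ therefore implements $\mathcal N$.

Consider one use with input $\rho^{AQ}$. We may assume that Bob's outcome $y$ is discrete, since relative entropy is a supremum over finite partitions. Given $\gamma$, his measurement is a POVM on $Q$.

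Let $P_1$ be the distribution of $(\gamma,y)$. Let $P_0$ be the corresponding distribution when $A$ is replaced by vacuum. Their likelihood ratio is

$$\ell=\operatorname{Tr}[\rho_{\gamma,y}G_\gamma^\dagger G_\gamma],$$

where $\rho_{\gamma,y}$ is the state of $A$ conditioned on the outcome $y$ of the POVM on $Q$. For each $\gamma$, these states average to $\rho^A$ under $P_0$. The norm bound and the Hilbert–Schmidt triangle inequality give

$$\ln\ell\le|\gamma|^2/t,\qquad(\sqrt\ell-1)^2\le\operatorname{Tr}\big[\rho_{\gamma,y}(G_\gamma-1)^\dagger(G_\gamma-1)\big].$$

We also use the scalar inequality

$$\ell\ln\ell-\ell+1\le\big(2+\max\{0,\ln\ell\}\big)(\sqrt\ell-1)^2 .$$

It holds because the right side minus the left side is convex in $\sqrt\ell$ on either side of $1$, and has a double zero there.

Put $T=(1-t)^{\hat n/2}$. Gaussian integration gives

$$\mathbb E\,G_\gamma=\mathbb E\,\tfrac{|\gamma|^2}tG_\gamma=T,\qquad \mathbb E\,G_\gamma^\dagger G_\gamma=1,\qquad \mathbb E\,\tfrac{|\gamma|^2}tG_\gamma^\dagger G_\gamma=1+t\hat n .$$

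Combining these facts,

$$\mathrm{KL}(P_1\|P_0)\le\operatorname{Tr}\rho^A\big[6(1-T)+t\hat n\big]\le\big[6(1-\sqrt{1-t})+t\big]\operatorname{Tr}\rho^A\hat n .$$

The distribution $P_0$ does not depend on the message, and the outcomes of different uses are independent given the message. The mutual information between the message and all $m$ outcomes is therefore at most the message average of the sum of these relative entropies. This is at most $m$ times (5). Fano's inequality completes the proof. ∎
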